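# A threshold for weak interaction in Hooke and Jeeves search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hooke and Jeeves–DIRECT method of Price, Robertson and Reale measures the interaction between two variables on a square of four grid points, and reorders the variables accordingly. We ask what is gained when all interactions are small, but not zero. Consider a function on a box of grid points of $\ell_1$ diameter $D$. Suppose it is convex along grid lines, and that its interaction, without the round-off safeguard, is at most $\tau<1$ on every square. Whatever the polling orders, at most $5D^3e^{7\tau D}$ exploratory phases about the current iterate are needed to find a minimizer over the box. Phases about pattern points are not counted. The exponent has the right order. On $\{0,1\}^n$, with an extreme barrier and $\tau n\ge C\ln n$, any rule which fixes the order of each phase from function values near earlier iterates can be forced to use $e^{c\tau n}$ phases. This covers both rules of that method and, with probability at least $1/2$, randomized rules. On the cube, the worst case number of phases is therefore polynomial in $n$ if and only if $\tau=O(\log n/n)$.

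**keywords:** direct search, Hooke and Jeeves, interaction, partial separability, worst case complexity.

## 1 Introduction

This paper concerns the cost of minimizing a nearly separable function over a grid by the exploratory phases of Hooke and Jeeves [4]. Price, Robertson and Reale [10] add extra points to these phases in their algorithm HJDIRECT. Each extra point completes a square, whose four function values give the interaction

$$H=\frac{|f_a+f_d-f_b-f_c|}{\epsilon+\max\{f_a,f_b,f_c,f_d\}-\min\{f_a,f_b,f_c,f_d\}}. \tag{1}$$

Here $a$ and $d$ are opposite corners, and $\epsilon$ guards against round-off. The variables are then reordered to maximize or to minimize the interaction between consecutive ones. In the second case an interaction below $\tau=0.0005$ is treated as absent. The aim is to exploit partial separability, as in [11], even when it is only approximate.

Suppose that every square passes such a test. If $\tau=0$, the function is separable and the polling order is irrelevant. How large can $\tau$ be before the search becomes slow, and can a good reordering rule raise this limit?

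The value $\tau=1$ has a known meaning. If the four values are distinct and $\epsilon=0$, then $H>1$ exactly when two opposite corners are both lower than the other two. A function on $\{0,1\}^n$ with distinct values and no such square has one local minimizer on each face [2, 9]. Such functions are called completely unimodal, and their edges form an acyclic unique sink orientation. The value 1 cannot be relaxed: $\max\{x_1,x_2\}$ has $H=1$ on $\{0,1\}^2$, and stalls the search at $(1,1)$.

Unimodality does not make the search fast. Avis and Friedmann [1] and Thomas [13] give exponential lower bounds for round-robin rules with a fixed list of directions. A lower bound of $\exp(\Omega(\log^2 n))$ queries for all algorithms on acyclic unique sink orientations appears in [6]. In the other direction, Kaznatcheev and Vazquez Alferez [7] show that many local searches are fast when the preferred values of the variables respect a partial order. These results concern the directions of the edges, and place no limit on the size of the interactions.

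We show that the governing quantity is the product of $\tau$ and the diameter of the box. On $\{0,1\}^n$ the worst case number of exploratory phases is $\exp(\Theta(\tau n))$ once $\tau n\ge C\ln n$. This holds for every rule which chooses the order at the start of each phase from function values near earlier iterates. Such reordering can therefore change only the constant in the exponent. For fixed $\tau$, the lower bound goes beyond the round-robin bounds in two ways, though with a far smaller constant: the interactions are arbitrarily weak, and the order may be adaptive or random.

Two ideas are borrowed. The upper bound follows the scheme of Ye [14] for Markov decision problems, in which a long enough spell of linear convergence rules out one choice permanently. The lower bound reverses edges inside selected faces, as do Schurr and Szabó [12]. Here this must be done without creating a large interaction anywhere.

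The next section describes the functions and the algorithm. The upper bound is proved in Section 3. Section 4 constructs the slow functions, Section 5 proves the lower bound, and Section 6 concludes.

## 2 The Algorithm

The grid is scaled to have unit size. The search takes place over

$$B=\{0,\dots,D_1\}\times\dots\times\{0,\dots,D_n\},\qquad D_i\ge1,\qquad D=D_1+\dots+D_n,$$

and $f$ is finite on $B$ and $+\infty$ at all other grid points. Distances are in the $\ell_1$ norm. A *grid local minimizer* is a point of $B$ with no lower neighbour. The *size* of an edge is the absolute difference between the values of $f$ at its ends.

### 2.1 Interaction

A *square* consists of points $x_a$, $x_b=x_a\pm e_i$, $x_c=x_a\pm e_j$ and $x_d=x_b+x_c-x_a$ of $B$, where $i\ne j$. We write $\Delta=f_a+f_d-f_b-f_c$, and use (1) with $\epsilon=0$ and $0/0=0$. A positive $\epsilon$ only reduces $H$, so the lower bound holds in that case too.

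**Definition 1** *For $0\le\tau<1$, the class $\mathcal F(B,\tau)$ consists of the functions with $H\le\tau$ on every square, and with $f(x+e_i)+f(x-e_i)\ge2f(x)$ whenever these three points lie in $B$.*

The convexity condition is vacuous on $\{0,1\}^n$. We shall use the observation that

$$f_d<f_a\le\min\{f_b,f_c\}\quad\text{implies}\quad H\ge1. \tag{2}$$

Indeed, in this case $|\Delta|=(f_b-f_a)+(f_c-f_d)\ge\max\{f_b,f_c\}-f_d$.

### 2.2 The exploratory phase

**Definition 2** *A **sweep** first fixes an order of the variables, and then polls each in turn. To poll $x_i$ is to move to $x+e_i$ or $x-e_i$ if one of them is lower than the current point $x$. After each poll, the sweep may make one further downhill unit step in the variable polled immediately before.*

A sweep has at most $2n$ steps. The optional step accommodates the extra point of HJDIRECT. The current point is the lowest of the other three corners of that square, so by (2) a lower extra point must be adjacent to it. Thus an exploratory phase about the current iterate is a sweep, whether or not lower extra points are accepted.

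**Definition 3** *An **ordering rule** chooses the order of each sweep, and whether to take the optional steps. It may use the history of the run, random numbers independent of $f$, and the values of $f$ within distance two of the points visited so far.*

Cyclic orders, random permutations, and both orderings by estimated interaction in [10] are examples.

## 3 Convergence Results

Throughout this section $f\in\mathcal F(B,\tau)$ and

$$\sigma=\frac{\tau}{1-\tau},\qquad \rho=1+2\sigma=\frac{1+\tau}{1-\tau}.$$

Let $g(x)=f(x)-\min_Bf$. Let $\delta(x)$ be the largest decrease in $f$ from $x$ to a neighbour, or zero if no neighbour is lower. The smallest box containing $x$ and $y$ is written $[x,y]$.

**Proposition 4** *On any square put $p=f_b-f_a$, $q=f_c-f_a$ and $p'=f_d-f_c$. Then*

$$|p'|\le\rho\max\{|p|,|q|\}, \tag{3}$$

$$-p'\le\rho\max\{-p,|q|\}. \tag{4}$$

**Proof:** Relative to $f_a$ the four values are $0$, $p$, $q$ and $p+q+\Delta$. Their range is at most $|p|+|q|+|\Delta|$, so $|\Delta|\le\sigma(|p|+|q|)$. Since $p'=p+\Delta$, this gives (3).

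If $p\le0$ then (4) follows from (3), and if $p'\ge0$ it is trivial. Otherwise $p>0>p'$ and $|\Delta|=p-p'$. The range is then

$$\max\{p,q\}-\min\{0,q+p'\}\le|q|+|\Delta|.$$

Hence $-p'\le|\Delta|\le\sigma|q|$. □

The first part of the next result is known for the cube [2]. We include a proof for boxes.

**Proposition 5** *There is a minimizer $x_*$ of $f$ over $B$ such that, for every $x\in B$,*

*(a) $f$ is non-increasing along some shortest grid path from $x$ to $x_*$; and*

*(b) $g(x)\le D\rho^D\delta(x)$.*

*In particular, every grid local minimizer minimizes $f$ over $B$.*

**Proof:** First suppose that the values of $f$ are distinct. We claim that if $f(y)<f(x)$, then $x$ has a lower neighbour in $[x,y]$. Take a counterexample with $x$ and $y$ as close as possible. They are not adjacent, and by minimality every other point of $[x,y]$ is higher than $x$. Let $z$ be the lowest of these other points. By minimality again, $z$ has a lower neighbour in $[z,x]$ and one in $[z,y]$. These can only be $x$ and $y$. So $x$ and $y$ are either two steps apart on a line, contradicting convexity, or opposite corners of a square, contradicting (2). Repeated use of the claim with $y=x_*$ gives (a).

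In general, add $\eta\ell$ to $f$, where $\ell$ is linear and injective on $B$. This preserves convexity and every $\Delta$. For small $\eta>0$ the values are distinct, every interaction is still below 1, and the ranking of the points of $B$ does not depend on $\eta$. Letting $\eta\to0$ gives (a).

Now let $z,z'$ be consecutive points on the path in (a), so that $0\le f(z)-f(z')\le\delta(z)$. By (4), a step from $z'$ in any other variable decreases $f$ by at most $\rho\delta(z)$. By convexity, a step in the same variable decreases it by at most $\delta(z)$. Hence $\delta(z')\le\rho\delta(z)$, and summing along the path gives (b). □

**Proposition 6** *A sweep from $x$ ends at a point $x'$ with $g(x')\le(1-D^{-1}\rho^{-3D})\,g(x)$.*

**Proof:** Let $s=f(x)-f(x')$. Assume $\delta(x)>0$, and let the step $e=\pm e_i$ attain it. Let $x=z_0,\dots,z_k$ be the points visited before $x_i$ is polled, and put $d_l=f(z_l)-f(z_l+e)$.

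No step so far has changed $x_i$, and each has decreased $f$ by at most $s$. Applying (4) with $x_a=z_{l+1}$ and $x_c=z_l$ gives $d_l\le\rho\max\{d_{l+1},s\}$. If $d_k>0$, then by convexity the poll of $x_i$ takes the step $e$. Hence $d_k\le s$ in all cases. As $k\le2n\le2D$, we get $\delta(x)\le\rho^{2D}s$. Proposition 5(b) completes the proof. □

This linear rate does not yet bound the number of sweeps, because the values of $f$ may have widely differing scales. To remove this dependence, call each of the $D$ hyperplanes $x_i=a+\frac12$, $a=0,\dots,D_i-1$, a *cut*. Its *axis edge* is the edge which crosses it on the line through $x_*$ parallel to $e_i$. Let $\mu(x)$ be the largest size of an axis edge among the cuts separating $x$ from $x_*$, with $\mu(x_*)=0$.

**Proposition 7** *For all $x\in B$, we have $\rho^{-D}\mu(x)\le g(x)\le D\rho^D\mu(x)$.*

**Proof:** Consider an edge of $[x,x_*]$ whose nearer end is at distance $k$ from $x_*$. Either it is an axis edge, or it is a side of a square in $[x,x_*]$ whose nearest corner is at distance $k-1$. By (3) and induction, its size is at most $\rho^k\mu(x)$. Summing along a shortest path gives the right hand inequality.

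A shortest path from $x$ to $x_*$ is an ordering of the separating cuts in which parallel cuts occur in their geometric order. Odd–even transposition sort [8] converts any ordering of $d$ items into any other in $d$ rounds. Each round exchanges disjoint adjacent pairs which are out of order relative to the target. Parallel cuts are never out of order, so each exchange replaces two sides of a square by the other two. By (3), a round multiplies the largest edge size on the path by at most $\rho$.

Every edge on the path of Proposition 5(a) has size at most $g(x)$. So every edge on every shortest path from $x$ to $x_*$ has size at most $\rho^Dg(x)$. Each axis edge in the definition of $\mu(x)$ lies on such a path, which gives the left hand inequality. □

**Theorem 8** *Let $f\in\mathcal F(B,\tau)$. Consider any sequence of sweeps in any orders, separated by arbitrary moves within $B$ which do not increase $f$. At most $5D^3e^{7\tau D}$ of these sweeps begin at a point which does not minimize $f$ over $B$.*

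**Proof:** Each such sweep strictly decreases $f$, and $B$ has at most $2^D$ points. This settles the case $\tau>1/2$.

Otherwise $\rho\le\min\{3,e^{2.2\tau}\}$. Put

$$L=\lfloor D\rho^{3D}\ln(D\rho^{2D})\rfloor+1.$$

By Proposition 6, if $g(x)>0$ then $L$ sweeps lead from $x$ to a point $z$ with $g(z)<g(x)/(D\rho^{2D})$. Proposition 7 then gives

$$\mu(z)\le\rho^Dg(z)<\frac{g(x)}{D\rho^D}\le\mu(x).$$

Now $\mu$ takes at most $D$ positive values, and $g$ vanishes wherever $\mu$ does. Hence $DL$ sweeps suffice. Finally $\ln(D\rho^{2D})\le3.2D$, so $DL\le5D^3\rho^{3D}\le5D^3e^{7\tau D}$. □

Successful pattern moves and ray searches are among the arbitrary moves which Theorem 8 permits. It does not bound their number.

## 4 The Slow Functions

From now on $B=\{0,1\}^n$, and a point is identified with the set of its non-zero positions. The *increment* of a function along an edge is its change on adding the relevant index.

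The construction resembles a queue. The search deletes indices at the front while adding others at the back. A sweep could empty the queue if it knew the order in which the indices reach the front, so that order is hidden.

### 4.1 The index sets

Let $0<\tau<1$, $n\ge2$ and $\tau n\ge C\ln n$. Put

$$m=4\left\lfloor\frac n{240000}\right\rfloor,\quad \lambda=\frac{\tau}{250},\quad \theta=e^{-\lambda m/8},\quad T=\lfloor e^{\lambda m/32}\rfloor,\quad N=2T.$$

The absolute constant $C$ is chosen so large that $m\ge1000$, $T\ge10$ and

$$(N^2+n)\,\theta\le\frac{\tau\lambda}{200n}. \tag{5}$$

This is possible because the left side is at most $5ne^{-\lambda m/16}$, the right side is at least $1/(50000n^3)$, and $\lambda m\ge\tau n/(3\cdot10^7)$ for large $n$.

We need sets $S_0,\dots,S_{T+13}$, each of $2m$ indices, such that for $r\ne r'$

$$|S_r\cap S_{r'}|\le m/100,\qquad S_r\cap S_{r'}=\emptyset\ \text{ unless } r\equiv r'\ (\mathrm{mod}\ 20). \tag{6}$$

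Take 20 disjoint pools, each consisting of $2m$ groups of 1500 indices. The set $S_r$ takes one index from each group of pool $r\bmod20$. With $k=\lceil m/100\rceil$, a random choice shares $k$ or more indices with a given earlier set with probability at most

$$\binom{2m}{k}1500^{-k}\le\left(\frac{200e}{1500}\right)^k\le e^{-m/100}.$$

Since $T+14<e^{m/100}$, the sets can be chosen one after another. They are now fixed. Write $S[a,b]=S_a\cup\dots\cup S_b$.

Each $S_r$ is split into two *classes* $A_{2r}$ and $A_{2r+1}$ of size $m$. The splits are arbitrary in this section, and random in the next. Sets and classes with negative subscripts are empty. For $0\le t<N$ and $r=\lfloor t/2\rfloor$, put

$$Y_t=\bigcup_{j=t+1}^{2r+9}A_j,\qquad V_t=\bigcup_{j=t+1}^{2r+19}A_j,\qquad P_t=\bigcup_{j=t}^{2r+29}A_j.$$

These unions end with $S_{r+4}$, $S_{r+9}$ and $S_{r+14}$ respectively. The *stage* $\Omega_t$ is the set of points $x$ satisfying

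1. $|x\setminus S[r-5,r+9]|\le2$;
2. $|x\cap A_t|>m/4$; and
3. $|x\cap A_j|\le m/4$ for $2r-10\le j<t$.

These conditions do not involve the variables in $V_t$. So $\Omega_t$ is a disjoint union of faces of the cube with free variables $V_t$. We call these faces *cells*.

Distinct stages are disjoint. To see this, let $x\in\Omega_t$, $s>t$ and $r'=\lfloor s/2\rfloor$. If $t\ge2r'-10$, then $x$ violates condition 3 for $\Omega_s$. Otherwise, by (6), more than $m/4-m/100$ elements of $x\cap A_t$ lie outside $S[r'-5,r'+9]$, which violates condition 1.

### 4.2 A monotone function

Define

$$u_t(x)=|x\setminus P_t|+\frac1n\,|x\cap(P_t\setminus V_t)|,\qquad w_t=e^{-\lambda u_t},\qquad b_t=e^{50\lambda(m/8-u_t)}.$$

The function $u_t$ is linear. Its coefficients are zero on $V_t$ and lie in $[1/n,1]$ elsewhere. Put

$$W_j=w_j+\sum_{s=j+1}^{N-1}b_s,\qquad \Phi=\sum_{j=0}^{N-1}\frac1{1+W_j}.$$

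For each stage we also define a truncated function

$$\Phi_t=(N-1-t)+\sum_{j=\max\{0,2r-10\}}^{t}\frac1{1+w_j+\sum_{s=j+1}^{t}b_s}.$$

For every $j$ in this sum, $Y_t\subseteq V_j$. Hence $\Phi_t$ does not depend on the variables in $Y_t$.

**Proposition 9** *The functions $\Phi$ and $\Phi_t$ have non-negative increments. For each of them, $|\Delta|$ on any square is at most $\tau/2$ times the increment along any side of that square.*

**Proof:** It suffices to treat one term $1/(1+W)$. Here $W$ is a positive combination of functions $e^{-a\cdot x}$ with $0\le a_i\le50\lambda=\tau/5$. The increment from $y$ to $y+e_i$ is

$$\frac{W(y)-W(y+e_i)}{(1+W(y))(1+W(y+e_i))}. \tag{7}$$

The numerator is a non-negative combination of the same exponentials. Adding another index to $y$ multiplies the numerator, and each factor of the denominator, by a number in $[e^{-\tau/5},1]$. So the increments on opposite sides of a square differ by a factor of at most $e^{2\tau/5}\le1+\tau/2$. □

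**Proposition 10** *On $\Omega_t$, we have $b_s\le\theta w_t$ for all $s>t$, and $|\Phi-\Phi_t|\le N^2\theta w_t$.*

**Proof:** Let $x\in\Omega_t$, $c=|x\cap A_t|$ and $Z=x\cap(A_{2r-10}\cup\dots\cup A_t)$. Conditions 1 and 3 give

$$u_t\le|Z|-c+3\le11m/4+3\le3m.$$

Thus $w_t\ge e^{-3\lambda m}$.

Let $s>t$. The set $Z$ lies in $S[r-5,r]$, and $P_s$ consists of later classes drawn from 15 consecutive sets. By (6), $|Z\cap P_s|\le6m/100\le m/16$. Since $c>m/4$,

$$u_s\ge|Z|-m/16\ge\max\{3m/16,\ u_t+m/8\}.$$

Hence $w_s\le\theta w_t$, and $b_s\le e^{-50\lambda m/16}=\theta e^{-3\lambda m}\le\theta w_t$.

If $q=2r-10$ is positive, then $P_q=S[r-5,r+9]$, so $u_q\le3$. Therefore $1/b_q\le e^{-50\lambda m/16}\le\theta w_t$.

We now compare the terms of $\Phi$ with those of $\Phi_t$.

- For $j<q$, the term is at most $1/b_q\le\theta w_t$, and it has been dropped.
- For $q\le j\le t$, its denominator has been changed by at most $N\theta w_t$.
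- For $j>t$, it has been replaced by 1, and $W_j\le N\theta w_t$.

Each of the $N$ terms thus contributes an error of at most $N\theta w_t$. □

### 4.3 Reversing edges

The objective function is

$$f(x)=\begin{cases}\Phi_t(x)+\theta w_t(x)\big(|x\cap(V_t\setminus Y_t)|-|x\cap Y_t|\big)&x\in\Omega_t,\ 0\le t<N,\\ \Phi(x)&\text{otherwise.}\end{cases} \tag{8}$$

Note that $\Omega_t$, and the values of $f$ on it, depend only on the splits of $S_0,\dots,S_r$.

**Proposition 11** *The function (8) belongs to $\mathcal F(B,\tau)$. At a point of $\Omega_t$, the downhill steps are precisely those which add an element of $Y_t$ or delete an element outside $Y_t$.*

**Proof:** On a cell of $\Omega_t$ the function $w_t$ is constant. Assign to the cell the number $\alpha=(N^2+n)\theta w_t$. By Proposition 10, $|f-\Phi|\le\alpha$ on the cell.

Consider an edge from $y$ to $y+e_i$ with exactly one end, $x$, in this cell. Then $i\notin V_t$ and $w_t(y)\ge w_t(x)$. Also $W_t(y)\le e^{\tau/5}(1+N\theta)\le2$. Keeping only the $t$-th term of $\Phi$, formula (7) and inequality (5) show that the increment $I$ of $\Phi$ satisfies

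$$I\ge\frac{(1-e^{-\lambda/n})\,w_t(x)}9\ge\frac{\lambda w_t(x)}{10n}\ge\frac{20\alpha}{\tau}. \tag{9}$$

There are three kinds of square.

*The square meets no cell.* Then $H\le\tau/2$ by Proposition 9.

*The square lies in a cell.* The second part of (8) is affine there, so $f$ and $\Phi_t$ have the same $\Delta$. If one of the two variables is in $Y_t$, then $\Delta=0$. Otherwise the increments of $f$ exceed those of $\Phi_t$, and $H\le\tau/2$ by Proposition 9.

*The square meets a cell but lies in none.* Among the cells it meets, take one with the largest $\alpha$. Then $|f-\Phi|\le\alpha$ at all four corners, and some side has exactly one end in that cell. By Proposition 9 and (9),

$$H\le\frac{\tau I/2+4\alpha}{I-2\alpha}\le\frac{0.7\,\tau I}{0.9\,I}<\tau.$$

It remains to find the directions of the edges. Inside a cell, the increment of $f$ is $-\theta w_t$ for variables in $Y_t$, and is at least $\theta w_t$ for the others. On an edge leaving a cell, apply (9) at the end with the larger $\alpha$, taking $\alpha=0$ outside the cells. The increment of $f$ is at least $I-2\alpha>0$. □

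## 5 The Lower Bound

Let the splits be independent and uniformly random, and start the search at $x_0=S[0,2]$. Call a point $x\in\Omega_t$, with $r=\lfloor t/2\rfloor$, *ready* if

$$x\subseteq S[r-2,r+4]\qquad\text{and}\qquad A_j\subseteq x\ \text{ for } t<j\le2r+5.$$

The point $x_0\in\Omega_0$ is ready. A sweep from a ready point of $\Omega_t$ is *lucky* if it reaches a point of $\Omega_{2r+5}$ with at most $m/4+2$ elements in $A_{2r+5}$.

**Proposition 12** *Let a sweep start at a ready point of $\Omega_t$, where $r=\lfloor t/2\rfloor\le T-3$.*

*(a) Until it becomes lucky, the sweep moves through consecutive stages $\Omega_t,\Omega_{t+1},\dots$, going no further than $\Omega_{2r+5}$.*

*If it is not lucky, and ends in $\Omega_{t'}$, then also:*

*(b) its final point is ready, and differs from its first in more than $m/4$ variables; and*

*(c) every point of $B$ within distance two of a point visited lies in some $\Omega_s$ with $s\le t'+1$.*

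**Proof:** We show by induction that, until the sweep becomes lucky, the current point $x$ satisfies

$$x\in\Omega_k,\qquad x\subseteq S[r-2,\lfloor k/2\rfloor+4],\qquad A_j\subseteq x\ \text{ for }k<j\le2r+5, \tag{10}$$

for some $k$ with $t\le k\le2r+5$. By Proposition 11, a step adds an element of $Y_k$ or deletes an element from a class $A_j$ with $j\le k$. This preserves (10) unless $|x\cap A_k|$ falls to $m/4$. In that case $k<2r+5$, as the sweep has not become lucky. So $A_{k+1}\subseteq x$, and (10) holds with $k+1$ in place of $k$. This proves (a).

For (b), put $r'=\lfloor t'/2\rfloor\le r+2$. The elements of the starting point in classes $A_j$ with $j\le t$ lie outside $Y_k$ throughout the sweep. Each is deleted no later than its poll, and is not restored. There are more than $m/4$ of them. The final point therefore lies in $S[r,r'+4]\subseteq S[r'-2,r'+4]$. A class $A_j$ with $t'<j\le2r'+5$ has $j\le2r+9$, so it lies in $Y_k$ throughout the sweep. Its missing elements are added no later than their polls, and none is deleted. Hence the final point is ready.

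For (c), let $z$ be within distance two of a point $x$ satisfying (10). Then $z$ has more than $m/4$ elements in $A_{k+1}$ if $k<2r+5$, and in $A_k$ if $k=2r+5$. Let $s$ be the least index with $s\ge2r-4$ and $|z\cap A_s|>m/4$. Then $s\le k+1$ and $|\lfloor s/2\rfloor-r|\le2$. Since $x\subseteq S[r-2,r+6]$, condition 1 for $\Omega_s$ holds at $z$. Condition 2 holds by the choice of $s$, as does condition 3 for $j\ge2r-4$. The remaining classes in condition 3 are disjoint from $x$ by (6), so each contains at most two elements of $z$. □

**Proposition 13** *Suppose no sweep has yet been lucky, and the next starts in $\Omega_t$ with $r=\lfloor t/2\rfloor\le T-3$. Given the run so far, that sweep is lucky with probability at most $e^{-0.08m}$.*

**Proof:** By Proposition 12(c), every value available to the ordering rule comes from a stage $\Omega_s$ with $s\le t+1$. (Before the first sweep, these values all come from $\Omega_0$.) Changing the splits of $S_{r+2},S_{r+3},\dots$ therefore alters neither the run so far nor the next order chosen. Conditionally on these, the split of $S_{r+2}$ is still uniform.

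Suppose the sweep is lucky. It starts with all of $S_{r+2}=A_{2r+4}\cup A_{2r+5}$ present. When it enters $\Omega_{2r+5}$, it has deleted $3m/4$ elements of $A_{2r+4}$ and none of $A_{2r+5}$. Let $p$ be the position in the order of the latest poll at that moment. The elements already deleted have positions at most $p$, and all later steps involve positions at least $p-1$. At least $3m/4-2$ elements of $A_{2r+5}$ are deleted later.

So the first $p$ positions contain at least $3m/4$ elements of $A_{2r+4}$ and at most $m/4+4$ elements of $A_{2r+5}$. Whether they contain more or fewer than $m$ elements of $S_{r+2}$, it follows that the first $m$ elements of $S_{r+2}$ in the order include at least $3m/4-4\ge0.7m$ from $A_{2r+4}$.

This count is hypergeometric, with $m$ draws and mean $m/2$. Hoeffding's inequality for sampling without replacement [3] says that it exceeds its mean by $\eta m$ or more with probability at most $e^{-2\eta^2m}$. Take $\eta=0.2$. □

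**Theorem 14** *There are absolute constants $c,C>0$ with the following property. Let $0<\tau<1$, $n\ge2$ and $\tau n\ge C\ln n$. For every ordering rule there are a function $f\in\mathcal F(\{0,1\}^n,\tau)$ and a starting point from which, with probability at least $1/2$, at least $e^{c\tau n}$ sweeps are needed to reach a minimizer. For a deterministic rule this happens with certainty. The same holds when the pattern moves and ray searches of HJDIRECT are included, with $f=+\infty$ at the other grid points.*

**Proof:** Put $K=\lfloor(T-1)/2\rfloor$. While no sweep is lucky, $r$ increases by at most two per sweep. So Propositions 12 and 13 apply to the first $K$ sweeps. With probability at least $1-Te^{-0.08m}\ge1/2$, none of them is lucky, and each strictly decreases $f$. By averaging, some fixed choice of the splits gives this probability or better. For a deterministic rule the probability is then 1. Since $T=\lfloor e^{\lambda m/32}\rfloor\ge10$, we have $K\ge e^{c\tau n}$ for an absolute constant $c>0$.

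Now let one of these sweeps end at $x$ with displacement $v$. By Proposition 12(b), $v$ has at least three non-zero components. In each of them $x+\beta v$ is out of range for all $\beta\ge1$, so the ray search fails. The exploratory phase about $x+v$ begins at an infinite value. Each point it tries differs from $x+v$ in at most two variables, and so also has an infinite value. The pattern move therefore fails, $v$ is reset to zero, and the next sweep starts from $x$. □

The DIRECT subalgorithm [5] is not called during these sweeps, because HJDIRECT calls it only at a grid local minimizer. Combining Theorems 8 and 14 gives the threshold.

**Corollary 15** *Let $0<\tau_n<1$, and fix an ordering rule for each $n$. The worst case expected number of sweeps needed to reach a minimizer, over $\mathcal F(\{0,1\}^n,\tau_n)$ and all starting points, is bounded by a polynomial in $n$ if and only if $\tau_n=O(\log n/n)$.*

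The origin minimizes every function (8). Indeed $f=\Phi$ at the origin and its neighbours, so the origin is a grid local minimizer and Proposition 5 applies. Thus even telling the rule where the minimizer lies does not help it. For the same reason, Theorem 14 is a statement about sweeps, and not about all algorithms.

The hypothesis of Theorem 8 is strong. It concerns every square, not only those which have been measured, and smoothness does not imply it. For example, $x_1^2+x_1x_2+x_2^2$ has $H=2$ on every square with sides parallel to the axes and centre at the origin. Theorem 14 shows that even this hypothesis is insufficient beyond the threshold. No attempt has been made to optimize $c$ or $C$, and the lower bound says nothing about problems of practical dimension.

## 6 Conclusion

For functions which are convex along grid lines, interactions below 1 on every square of a box ensure that grid local minimizers are global on that box. Fast progress requires much more. On the $n$ dimensional cube, the worst case number of sweeps is polynomial exactly when the bound on the interactions is $O(\log n/n)$. Above that level it is $\exp(\Theta(\tau n))$ for every rule which orders each sweep in advance from nearby function values. A tolerance for treating variables as non-interacting must therefore shrink with the dimension if it is to give a polynomial guarantee, and such reordering cannot compensate for a fixed one.
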